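# SHARP LIMITS OF CVaR SMOOTHING IN SAMPLED CONVEX PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouri and Surowiec approximate the conditional value-at-risk by primal smoothing and by dual regularization, each with a parameter $\varepsilon$. We determine what these approximations achieve with $Q$ independent samples, as $Q\to\infty$ and $\varepsilon\to0$. We consider smooth, convex, weakly continuous losses on a Hilbert space, with a regular positive density at the optimal value-at-risk. For kernels with quartic decay, smoothing moves the sampled optimal control by $O_P(\varepsilon^2+\sqrt{\varepsilon/Q})$. For $Q^{-1}\ll\varepsilon\ll Q^{-1/3}$, the displacement has an explicit Gaussian limit at the scale $\sqrt{\varepsilon/Q}$. Two lower bounds hold whenever the loss gradient is not constant on the value-at-risk level set. First, no such kernel and no fixed linear extrapolation removes the square-root term in this range. Second, under a spectral stability condition on the unsampled problem, the dual fixed-point iteration converges from a whole fixed neighborhood with probability tending to one if and only if $Q\varepsilon\to\infty$. For bounded $Q\varepsilon$ it still reaches accuracy $O_P(1/Q)$ at a linear rate, but it has a cycle of size $1/Q$ with probability bounded away from zero.

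**Key words.** PDE optimization, conditional value-at-risk, smoothing, sample average approximation, lower bounds

**AMS subject classifications.** 49M29, 60F05, 65K05, 90C15

## 1. Introduction.

In this work, we establish the limits of two methods proposed by Kouri and Surowiec [10] for minimizing the conditional value-at-risk (CVaR) subject to a partial differential equation (PDE) with random inputs.

Their primal method smooths the plus function at a scale $\varepsilon$, following [4]. Under a convexity condition, the minimizer then moves by at most $C\varepsilon^{1/2}$ [10, Th. 4.13]. They test this bound by comparing smoothed and unsmoothed minimizers computed from the same Monte Carlo sample. Their dual method regularizes the worst-case density and solves the optimality system by a fixed-point iteration. This iteration is steepest descent with step $1/\alpha$, where $\alpha$ is the control cost. With $Q=10^4$ samples, it needs nine to eleven steps for every tested $\varepsilon$ between $1$ and $10^{-8}$ [10, Table 6.2].

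These results raise two questions. How large is the smoothing error for a typical sample? Can the fixed-point iteration be guaranteed to converge independently of $\varepsilon$? We study both for smooth convex losses with a regular positive density at the optimal value-at-risk (VaR), under Assumptions 2.1–2.3 below. The lower bounds also require a loss gradient that is not constant on the VaR level set.

For the primal method, the error has exact order $\sqrt{\varepsilon/Q}$ when $Q^{-1}\ll\varepsilon\ll Q^{-1/3}$. In this range the bound of [10] improves by a factor $Q^{-1/2}$ and no further. We identify the limit law and show that Richardson extrapolation does not change the order. We also show that the dual regularization has the smallest limiting error among all kernels with a given curvature bound.

For the dual method, we treat every constant step that is strictly stable for the unsampled problem. The iteration converges locally, at a linear rate independent of $\varepsilon$ and $Q$, as soon as $Q\varepsilon\to\infty$, however slowly. If $Q\varepsilon$ stays bounded, a cycle appears with probability bounded away from zero. This happens for every fixed $\alpha$ for which the step is stable, however large.

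Later work on CVaR optimization includes epi-regularization [11], a primal-dual algorithm [12], and adaptive smoothing [1, 2]. Worst-case smoothing theory gives a condition number of order $1/\varepsilon$ [13]. The results closest to ours concern smoothed quantile regression in finite dimensions [5, 7]. There one can subtract Bahadur expansions of the smoothed and unsmoothed estimators. Up to logarithms, the remainders have order $Q^{-1}\varepsilon^{-1/2}$ and $Q^{-3/4}$ [5, 7, 8], so this identifies the difference only for $\varepsilon\gg Q^{-1/2}$. For smaller $\varepsilon$, the smoothing band is narrower than the random fluctuation of its own position. Knight [9] describes the exactly interpolated observations in unsmoothed quantile regression. We know of no earlier result for sampled CVaR optimization that covers all $\varepsilon\gg1/Q$ in a Hilbert space or gives the threshold for the iteration.

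Our proofs expand around the random sampled minimizer. The main tool is a localized form of the leave-two-out variance calculation of Rogers and Wagner [16], combined with the stability of strongly convex minimization [3]. The limit law uses Stein's identity [17]. The cycles come from a two-step energy of the kind used for parallel threshold dynamics [6, 14].

Section 2 formulates the problem, and Section 3 analyzes the scenarios near the sampled VaR. Sections 4 and 5 treat the primal and dual methods. Section 6 verifies the assumptions for elliptic control problems and gives an explicit example.

## 2. Problem Formulation.

Let $\mathcal Z$ be a separable real Hilbert space, and let $\xi$ be a random element with law $P$ in a compact metric space $\Xi$. This allows $\Xi=[-1,1]^{\mathbb N}$. For $\alpha>0$ and $0<\beta<1$, we consider

$$
\underset{z\in\mathcal Z}{\text{minimize}}\quad \mathrm{CVaR}_\beta[c(z,\xi)]+\frac\alpha2\|z\|^2, \tag{2.1}
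$$

where $\mathrm{CVaR}_\beta[X]=\min_t\{t+(1-\beta)^{-1}\mathbb E(X-t)^+\}$. The minimum is attained at the $\beta$-quantile $\mathrm{VaR}_\beta[X]$ [15]. The motivating loss is $c=\frac12\|u(\xi;z)-\bar u\|^2_{L^2}$, where $u$ solves a linear elliptic PDE. Derivatives of $c$ are taken in $z$ unless indicated otherwise.

ASSUMPTION 2.1. *Each $c(\cdot,\xi)$ is convex, weakly sequentially continuous, and twice Fréchet differentiable. The maps $c$, $\nabla c$, and $\nabla^2c$ are norm continuous on $\mathcal Z\times\Xi$, and $\nabla^2c$ is bounded.*

Let $z^*$ be the solution of (2.1), and set

$$
t^*=\mathrm{VaR}_\beta[c(z^*,\xi)],\quad Y=c(z^*,\cdot)-t^*,\quad g=\nabla c(z^*,\cdot),\quad a=(-1,g).
$$

The function $a$ takes values in $\mathcal X=\mathbb R\times\mathcal Z$. We write $\mu(b)$ for $\int b\,d\mu$.

ASSUMPTION 2.2. *There are $r_0>0$ and finite Borel measures $\mu_{z,t}$ on $\Xi$, for $\|z-z^*\|\le r_0$ and $|t-t^*|\le r_0$, with the following properties.*

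1. *For all $b\in C(\Xi)$ and all intervals $I\subset[t^*-r_0,t^*+r_0]$,*
$$\mathbb E\big[b(\xi)\,1_I(c(z,\xi))\big]=(1-\beta)\int_I\mu_{z,t}(b)\,dt.$$
2. *As $(z,t)\to(z^*,t^*)$, the measures $\mu_{z,t}$ converge weakly to a measure $\mu\ne0$.*
3. *The map $t\mapsto\mu_{z,t}(a)$ is Lipschitz continuous, uniformly in $z$.*

Part 3 is needed only in Section 4. After decreasing $r_0$, the density of $c(z,\xi)$ on $[t^*-r_0,t^*+r_0]$ lies between two positive constants. Taking $b=|Y|$ shows that $\mu$ is supported in $\{Y=0\}$.

With $\bar g=\mu(g)/\mu(1)$, define

$$
A=\alpha I+\frac{\mathbb E[1_{\{Y>0\}}\nabla^2c(z^*,\xi)]}{1-\beta},\qquad B=\mu\big((g-\bar g)\otimes(g-\bar g)\big),\qquad H=A+B.
$$

The operator $H$ plays the role of the Hessian of (2.1). We have $B\ne0$ exactly when $g$ is not constant on the support of $\mu$. On $\mathcal X$, let

$$
\mathbf H=\operatorname{diag}(0,A)+\mu(a\otimes a),\qquad \Pi(t,z)=z+t\bar g.
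$$

Then $\mathbf H$ is coercive, $\Pi a=g-\bar g$, and

$$
\Pi\mathbf H(t,z)=Hz. \tag{2.2}
$$

We next specify the smoothing kernels.

ASSUMPTION 2.3. *The probability density $\delta$ is Riemann integrable on bounded intervals and satisfies $\delta(y)\le C(1+|y|)^{-4}$.*

All three examples in [10, (4.6)–(4.8)] satisfy this assumption. Let $U$ have density $\delta$ and distribution function $G$, and put $(y)^+_\varepsilon=\mathbb E(y-\varepsilon U)^+$ for $\varepsilon\ge0$. Given independent copies $\xi_1,\dots,\xi_Q$ of $\xi$, set $k=(1-\beta)Q$ and

$$
J_\varepsilon(t,z)=t+\frac1k\sum_{j=1}^Q\big(c(z,\xi_j)-t\big)^+_\varepsilon+\frac\alpha2\|z\|^2,\qquad D_\varepsilon(z)=\min_tJ_\varepsilon(t,z).
$$

We denote a minimizer of $J_\varepsilon$ by $x_\varepsilon=(t_\varepsilon,z_\varepsilon)$. The control $z_\varepsilon$ is unique, and $z_0$ solves the unsmoothed sampled problem.

Translating $\delta$ changes $D_\varepsilon$ only by a constant, so we assume $\mathbb EU=0$. Then

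$$
0\le (y)^+_\varepsilon-y^+\le \frac{C\varepsilon}{(1+|y|/\varepsilon)^2},\qquad |G(y)-1_{\{y>0\}}|\le \frac C{(1+|y|)^3}. \tag{2.3}
$$

The subgradients of $J_\varepsilon$ at $(t,z)$ are the vectors

$$
(1,\alpha z)+\frac1k\sum_j\theta_j\big(-1,\nabla c(z,\xi_j)\big). \tag{2.4}
$$

For $\varepsilon>0$, the weights are $\theta_j=G((c(z,\xi_j)-t)/\varepsilon)$. For $\varepsilon=0$, they are any subgradients of the plus function at $c(z,\xi_j)-t$.

Throughout, $Q\to\infty$ and $\varepsilon=\varepsilon_Q\to0$ is deterministic. Constants $C$ do not depend on $Q$ or $\varepsilon$. The letter $W$ denotes a nonnegative random variable that is $O_P(1)$, that is, bounded in probability. It may change from line to line and may be infinite on an event of vanishing probability.

## 3. Scenarios Near the Sampled Value-At-Risk.

The minimizer $x_0$ depends on every scenario. We show that the scenarios near its threshold nevertheless obey the variance bounds of an independent sample, at all scales down to $1/Q$. Assumptions 2.1–2.3 hold throughout this section.

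### 3.1. Adding Scenarios.

A *list* $\omega$ is a finite family of scenarios, with losses $c_j=c(\cdot,\xi_j)$. For use in Section 5, we also allow *raised* scenarios, whose loss is $c(\cdot,\xi_j)+1$. For a list with more than $k$ entries, let $z_\omega$ minimize

$$
\frac{k\alpha}2\|z\|^2+\max\Big\{\sum_j\theta_jc_j(z):\ 0\le\theta_j\le1,\ \sum_j\theta_j=k\Big\}. \tag{3.1}
$$

For the full sample, this function is $kD_0$. If $\theta$ attains the maximum at $z$, strong convexity gives

$$
k\alpha\|z-z_\omega\|\le\Big\|k\alpha z+\sum_j\theta_j\nabla c_j(z)\Big\|. \tag{3.2}
$$

At $z=z_\omega$, the right side vanishes for some maximizer, whose entries we call *optimal weights*. Taking $z=0$ shows that $\|z_\omega\|\le C$.

Let $v_i(\omega)$ be the $i$th largest of the losses $c_j(z_\omega)$. Define

$$
i_0=\lfloor k\rfloor+1,\qquad t_\omega=v_{i_0}(\omega),\qquad R_\omega(\xi)=c(z_\omega,\xi)-t_\omega.
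$$

Optimal weights equal one for losses above $t_\omega$ and zero for losses below it. For the full sample we choose $t_0=t_\omega$, write $R_j=R_\omega(\xi_j)$, and denote optimal weights by $\theta_j^0$.

A *random list* consists of $n$ independent copies of $\xi$ and at most $m$ fixed raised scenarios, where $|n-Q|\le m$ and $m$ is fixed. The constants in the next three lemmas do not depend on $m$, provided $Q$ is large in terms of $m$.

LEMMA 3.1. *With probability at least $1-C\exp(-Q^{1/3}/C)$, a random list satisfies*

$$
\|z_\omega-z^*\|+\max_{i_0-2\le i\le i_0}|v_i(\omega)-t^*|\le CQ^{-1/3}. \tag{3.3}
$$

*Proof.* Since $Y$ has no atom at zero, optimality in (2.1) gives

$$P(Y>0)=1-\beta,\qquad (1-\beta)\alpha z^*+\mathbb E[1_{\{Y>0\}}g]=0.$$

Put $Y_j=c_j(z^*)-t^*$. The Dvoretzky–Kiefer–Wolfowitz and bounded differences inequalities give, with the stated probability,

$$
\sup_y\big|\#\{j:Y_j>y\}-QP(Y>y)\big|\le Q^{2/3},\qquad \Big\|k\alpha z^*+\sum_{Y_j>0}g(\xi_j)\Big\|\le Q^{2/3}.
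$$

The vector $(1_{\{Y_j>0\}})_j$ is therefore within $\ell^1$ distance $Q^{2/3}$ of a maximizer in (3.1) at $z^*$. Now (3.2) bounds $\|z_\omega-z^*\|$. The lower density bound places the relevant order statistics at $z^*$ within $CQ^{-1/3}$ of $t^*$. Passing to $z_\omega$ moves them by at most $CQ^{-1/3}$. □

We call a list *regular* if it satisfies (3.3). All variables whose moments we estimate are bounded by powers of $Q$, so irregular lists contribute negligibly.

LEMMA 3.2. *For each list there is $\Lambda_\omega\ge1$ such that adding one or two arbitrary scenarios changes $z_\omega$ by at most $C/k$, and changes $t_\omega$ and every value of $R_\omega$ by at most $\Lambda_\omega/k$. Regular lists satisfy $\Lambda_\omega/k\le CQ^{-1/3}$, and random lists satisfy $\mathbb E\Lambda_\omega^4\le C$.*

*Proof.* Add one scenario and start from optimal weights at $z_\omega$. Transfer weight to the new scenario, always from the smallest loss with positive weight. Stop when one unit has moved or when the transfer is no longer profitable. This produces a maximizer for the new list at $z_\omega$, within $\ell^1$ distance two of the old weights.

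By (3.2), the control moves by at most $C/k$. Hence adding up to four scenarios moves every loss by at most $C_0/k$. With at most two additions, the new threshold lies in $[v_{i_0}-C_0/k,\,v_{i_0-2}+C_0/k]$. We may thus take

$$\Lambda_\omega=1+2C_0+k(v_{i_0-2}-v_{i_0}).$$

For the moment bound, fix $i\in\{i_0-2,i_0-1\}$ and add four independent scenarios. Suppose their losses at $z_\omega$ all lie in $(v_{i+1}+2C_0/k,\,v_i-2C_0/k)$. At the new minimizer, $i$ entries then lie strictly above these four, and all other entries lie strictly below them. At most one set of four entries has this property. By exchangeability, the event has probability at most $\binom{n+4}4^{-1}$.

Conditionally on a regular $\omega$, its probability is at least $C^{-1}\big((v_i-v_{i+1}-4C_0/k)^+\big)^4$. Comparing the two estimates proves the moment bound. □

### 3.2. Sums over a Random Band.

The next estimate is the basis of the paper.

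LEMMA 3.3. *Let $\omega$ be a random list with random entries $\xi_1,\dots,\xi_n$. Let $b$ be a continuous map from $\Xi$ to the unit ball of a Hilbert space. Let $\phi:\mathbb R\to\mathbb R$ vanish outside $[-r_0/4,r_0/4]$ and have total variation $\mathrm{TV}(\phi)\le1$. Then $f_\omega=\phi(R_\omega)\,b$ satisfies*

$$
\mathbb E\Big\|\sum_{j=1}^n\big(f_\omega(\xi_j)-P(f_\omega)\big)\Big\|^2\le C\big(1+Q\|\phi\|_{L^1}\big). \tag{3.4}
$$

*For regular $\omega$, the centering is given by*

$$
Q\,P(f_\omega)=k\int\phi(y)\,\mu_{z_\omega,t_\omega+y}(b)\,dy. \tag{3.5}
$$

*Proof.* Equation (3.5) follows from Assumption 2.2. Remove $\xi_1,\xi_2$ to obtain a list $\omega'$, and condition on a regular $\omega'$. Write $\Lambda=\Lambda_{\omega'}$, and let $e(\xi)$ be the variation of $\phi$ on the closed interval with center $R_{\omega'}(\xi)$ and radius $\Lambda/k$.

Whatever $\xi_1$ and $\xi_2$ are, Lemma 3.2 and the upper density bound give

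$$
\|f_\omega-f_{\omega'}\|\le e\ \text{ on }\Xi,\qquad P(e)\le C\Lambda/k,\qquad P(\|f_{\omega'}\|)\le C\|\phi\|_{L^1}. \tag{3.6}
$$

For $j=1,2$, write the $j$th summand in (3.4) as $F_j+E_j$, where $F_j=f_{\omega'}(\xi_j)-P(f_{\omega'})$. Then $\|E_j\|\le e(\xi_j)+P(e)$. The two pairs $(F_j,e(\xi_j))$ are conditionally independent, and each $F_j$ is centered. Therefore

$$
\big|\mathbb E[\langle F_1+E_1,F_2+E_2\rangle\mid\omega']\big|\le C\|\phi\|_{L^1}\frac\Lambda k+C\frac{\Lambda^2}{k^2}.
$$

The summands are bounded, so also

$$\mathbb E[\|F_1+E_1\|^2\mid\omega']\le C(\|\phi\|_{L^1}+\Lambda/k).$$

Expand the square in (3.4), and use exchangeability and $\mathbb E\Lambda^2\le C$. □

We deduce a law of large numbers that holds simultaneously at all small scales.

LEMMA 3.4. *Let $0\le b\in C(\Xi)$ and $\kappa>0$. There are $r>0$ and $W=O_P(1)$ such that, for all $0\le\lambda\le r$ and all intervals $I\subset[-\lambda,\lambda]$,*

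$$
\Big|\frac1k\sum_jb(\xi_j)1_I(R_j)-|I|\,\mu(b)\Big|\le\kappa\lambda+\frac Wk.
$$

*Proof.* Fix an integer $\ell$. For each level $i\ge0$ with $\lambda_i=2^i/k\le2r$, partition $[-\lambda_i,\lambda_i]$ into $\ell$ equal cells. If $r$ is small, $Q$ is large, and the sample is regular, then the centering (3.5) of each cell $I$ differs from $k|I|\mu(b)$ by at most $k|I|/\ell$.

Call level $i$ bad if the sum over one of its cells differs from its centering by more than $2^i/\ell^2$. By (3.4) and Chebyshev's inequality, this has probability at most $C\ell^52^{-i}$. Let $i^*$ be one more than the last bad level, or zero if there is none. Then $2^{i^*}=O_P(1)$.

At a level $i\ge i^*$, bound any interval from inside and outside by unions of cells. The resulting error in the lemma is at most $C\lambda_i/\ell$. Given $\lambda$, use the first such level with $\lambda_i\ge\lambda$. It satisfies $\lambda_i\le2\lambda+2^{i^*}/k$. Taking $\ell$ large completes the proof. □

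Take $b=1$ and sum over dyadic shells. For every $\lambda>0$, we obtain

$$
\#\{j:|R_j|\le\lambda\}\le Ck\lambda+W,\qquad \sum_j(1+|R_j|/\lambda)^{-2}\le Ck\lambda+W. \tag{3.7}
$$

The first bound is trivial for $\lambda>r$ and extends to $\lambda=0$.

### 3.3. Linearization of the Optimality System.

PROPOSITION 3.5. *(a) For each $\kappa>0$ there are $r>0$ and $W=O_P(1)$ such that, for $\|h\|\le r$, $0\le\varepsilon\le r$, and $p\in\partial J_\varepsilon(x_0+h)$,*

$$\|p-\mathbf Hh\|\le\kappa(\|h\|+\varepsilon)+W/k.$$

*(b) If $\varepsilon\to0$ and $Q\varepsilon\to\infty$, then, uniformly over $x,x'$ within distance $2\varepsilon$ of $x_0$,*

$$\|\nabla J_\varepsilon(x)-\nabla J_\varepsilon(x')-\mathbf H(x-x')\|\le o_P(1)\|x-x'\|.$$

*Proof.* Choose a continuous partition of unity $\chi_1,\dots,\chi_\ell$ on $\Xi$ and vectors $a_i\in a(\Xi)$ such that $\|a-a_i\|\le\kappa$ wherever $\chi_i>0$.

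For regular samples, $\theta_j^0=1_{\{Y(\xi_j)>0\}}$ unless $|Y(\xi_j)|\le CQ^{-1/3}$. The range of $\nabla^2c(z^*,\cdot)$ is compact. The law of large numbers in a separable Banach space therefore gives

$$
\Big\|\alpha I+\frac1k\sum_j\theta^0_j\nabla^2c(z^*,\xi_j)-A\Big\|=o_P(1). \tag{3.8}
$$

(a) First let $\varepsilon=0$, and write $x_0+h=(t,z)$. Subtracting the optimality condition at $x_0$ from (2.4) gives

$$
p=\Big(0,\ \alpha(z-z_0)+\frac1k\sum_j\theta_j^0\big(\nabla c_j(z)-\nabla c_j(z_0)\big)\Big)+\frac1k\sum_j(\theta_j-\theta_j^0)\big(-1,\nabla c_j(z)\big). \tag{3.9}
$$

Take $r$ small, and work on an event of probability tending to one. By (3.8), the first term is within $\kappa\|h\|$ of $(0,A(z-z_0))$. In the second term, only indices with $|R_j|\le C\|h\|$ contribute. By (3.7), replacing $(-1,\nabla c_j(z))$ with $\sum_i\chi_i(\xi_j)a_i$ costs at most $C\kappa\|h\|+W/k$.

Put $y_i=\langle a_i,h\rangle$. If $\chi_i(\xi_j)>0$, then $c_j(z)-t$ is within $2\kappa\|h\|$ of $R_j+y_i$. Thus

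$$
1_{\{R_j>-y_i+2\kappa\|h\|\}}-1_{\{R_j\ge0\}}\le\theta_j-\theta_j^0\le1_{\{R_j\ge-y_i-2\kappa\|h\|\}}-1_{\{R_j>0\}}.
$$

Both bounds are signed indicators of intervals, with signed lengths $y_i\mp2\kappa\|h\|$. Apply Lemma 3.4 to each $\chi_i$ with tolerance $\kappa/\ell$. Up to an error $C\kappa\|h\|+W/k$, the second term of (3.9) equals $\sum_i\mu(\chi_i)y_ia_i$, and hence $\mu(a\otimes a)h$. After renaming $\kappa$, this proves (a) for $\varepsilon=0$.

Subgradients grow at most linearly. Consequently, for all $h\in\mathcal X$ and $p\in\partial J_0(x_0+h)$,

$$\|p-\mathbf Hh\|\le\kappa\|h\|+C_\kappa\|h\|^2+W/k.$$

Since $\mathbb EU=0$, we have $J_\varepsilon(t,z)=\mathbb E_UJ_0(t+\varepsilon U,z)$. Averaging over $U$ bounds the error for $\varepsilon>0$ by

$$C\kappa(\|h\|+\varepsilon)+CC_\kappa(\|h\|+\varepsilon)^2+W/k.$$

Decreasing $\kappa$ and then $r$ proves (a).

(b) Decompose the gradient difference as in (3.9), using the weights $\theta$ at $x$ and $\theta'$ at $x'$. By (2.3) and (3.7), $\sum_j|\theta'_j-\theta_j^0|=O_P(k\varepsilon)$. So (3.8) again handles the first term.

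For the second term,

$$\theta_j-\theta_j'=\varepsilon^{-1}\bar\delta_j\big(\langle a(\xi_j),x-x'\rangle+o_P(1)\|x-x'\|\big).$$

Here $\bar\delta_j$ is the average of

$$\delta\big((R_j+\langle a(\xi_j),h\rangle)/\varepsilon+o_P(1)\big)$$

over $h$ in the segment from $x'-x_0$ to $x-x_0$. Both error terms are uniform in $j$, $h$, $x$, and $x'$. It suffices to prove that, uniformly,

$$\frac1{k\varepsilon}\sum_j\bar\delta_j\,a(\xi_j)\otimes a(\xi_j)\to\mu(a\otimes a)\quad\text{in probability}.$$

If $\chi_i(\xi_j)>0$, the argument of $\delta$ is within $3\kappa$ of $(R_j+\langle a_i,h\rangle)/\varepsilon$. By (3.7), arguments outside a large interval $[-T,T]$ contribute at most $CT^{-3}+o_P(1)$. On $[-T,T]$, bound the supremum and infimum of $\delta$ over $3\kappa$-neighborhoods by step functions. By Riemann integrability, these can be chosen with integrals tending to $\int_{-T}^T\delta$ as $\kappa\to0$.

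Lemma 3.4 applies to each step and each $\chi_i$, uniformly in $\|h\|\le2\varepsilon$, and $W/(k\varepsilon)=o_P(1)$. Let $Q\to\infty$, then $\kappa\to0$, and then $T\to\infty$. □

COROLLARY 3.6. *For each $\kappa>0$ there is $r>0$ with the following property. For every sequence $0\le\varepsilon\to0$, there is $W=O_P(1)$ such that*

$$
\|q-Hh\|\le\kappa\|h\|+W/k\qquad\text{for all }\|h\|\le r,\ q\in\partial D_\varepsilon(z_\varepsilon+h). \tag{3.10}
$$

*Moreover, $z_\varepsilon\to z^*$ in probability. If $Q\varepsilon\to\infty$, then $\|x_\varepsilon-x_0\|=o_P(\varepsilon)$, and (3.10) holds with $W=0$ with probability tending to one.*

*Proof.* By a subsequence argument, we may assume that $Q\varepsilon$ is bounded or tends to infinity. For small $\kappa$, Proposition 3.5(a) and coercivity give $\langle p,h\rangle>0$ on a sphere about $x_0$ of radius $C(\kappa\varepsilon+(W+1)/k)$. By convexity, $x_\varepsilon$ lies inside this sphere. Hence $\|x_\varepsilon-x_0\|$ is $O_P(1/k)$ in the first case and $o_P(\varepsilon)$ in the second. With Lemma 3.1, this gives $z_\varepsilon\to z^*$.

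In the first case, recentering part (a) gives, on a fixed ball,

$$\|p-\mathbf Hh\|\le C\kappa\|h\|+W/k,\qquad p\in\partial J_\varepsilon(x_\varepsilon+h).$$

In the second case, the same estimate holds without $W$ with probability tending to one. Use part (b) for $\|h\|\le\varepsilon$ and part (a) otherwise.

Finally, let $h\in\mathcal Z$ be small. Passing from $z_\varepsilon$ to $z_\varepsilon+h$ moves every loss by at most $C\|h\|$. By monotonicity of the weights, some minimizer $t$ of $J_\varepsilon(\cdot,z_\varepsilon+h)$ satisfies $|t-t_\varepsilon|\le C\|h\|$. Every $q\in\partial D_\varepsilon(z_\varepsilon+h)$ gives $(0,q)\in\partial J_\varepsilon(t,z_\varepsilon+h)$. Apply $\Pi$, use (2.2), and rename the constants. □

## 4. Primal Approach.

We first prove a central limit theorem for sums over the smoothing band and then transfer it to the controls.

### 4.1. Fluctuations in the Smoothing Band.

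Put $\nu=k\varepsilon$ and

$$S(\phi)=\nu^{-1/2}\sum_j\phi(R_j/\varepsilon)\,a(\xi_j).$$

LEMMA 4.1. *Let Assumptions 2.1 and 2.2 hold, with $\varepsilon\to0$ and $Q\varepsilon\to\infty$. Let $\phi$ have bounded variation, with $\int\phi=0$ and $|\phi(y)|\le C(1+|y|)^{-3}$. Then $S(\phi)=O_P(1+\sqrt{Q\varepsilon^3})$. If also $Q\varepsilon^3\to0$, then $S(\phi)$ converges in distribution in $\mathcal X$ to $\mathcal N\big(0,\|\phi\|_{L^2}^2\,\mu(a\otimes a)\big)$.*

*Proof.* Truncating $\phi(\cdot/\varepsilon)$ to $[-r_0/4,r_0/4]$ changes $\nu^{1/2}S(\phi)$ by $O(Q\varepsilon^3)$. Since $\int\phi=0$, part 3 of Assumption 2.2 bounds the centering (3.5) by $O(k\varepsilon^2)$. For every orthogonal projection $T$ on $\mathcal X$, Lemma 3.3 now gives

$$
\mathbb E\|TS(\phi)\|^2\le C\,\mathrm{TV}(\phi)\|\phi\|_{L^1}\sup_\Xi\|Ta\|^2+C_\phi(\nu^{-1}+Q\varepsilon^3). \tag{4.1}
$$

This proves the first claim.

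Suppose that $Q\varepsilon^3\to0$. Since $a(\Xi)$ is compact, (4.1) reduces the limit theorem to finite-dimensional projections. We can also approximate $\phi$ in $L^1$ and $L^2$ by smooth, compactly supported functions of integral zero and uniformly bounded variation. By (4.1), it suffices to treat such a $\phi$.

Fix $w\in\mathcal X$, and write $b=\langle a,w\rangle$ and $S=\langle S(\phi),w\rangle$. Remove $\xi_1$ to obtain $\omega'$, and let $S'$ be the corresponding sum for $\omega'$. Set

$$\Lambda=\Lambda_{\omega'},\qquad X=\phi(R_{\omega'}(\xi_1)/\varepsilon)\,b(\xi_1),\qquad \varsigma^2=\|\phi\|^2_{L^2}\,\mu(b^2).$$

Uniformly over regular $\omega'$, Assumption 2.2 gives

$$
\mathbb E[X\mid\omega']=O(\varepsilon^2),\qquad \mathbb E[|X|\mid\omega']=O(\varepsilon),\qquad \frac Q\nu\,\mathbb E[X^2\mid\omega']=\varsigma^2+o(1). \tag{4.2}
$$

Let $f(y)=e^{i\lambda y}$, and let $\mathcal G$ be the event that $\omega'$ is regular and $\Lambda\le\nu$. Exchangeability gives

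$$
\mathbb E[Sf(S)]=Q\nu^{-1/2}\,\mathbb E[Xf(S)1_{\mathcal G}]+o(1). \tag{4.3}
$$

Indeed, replacing the first summand by $X$ costs $O(\nu^{-1/2})$, by the argument for (3.6). Removing the event $\{\Lambda>\nu\}$ costs $O(\nu^{1/2}\nu^{-4})$, by (4.2) and Lemma 3.2.

Put $\Delta=x_0-(t_{\omega'},z_{\omega'})$. On $\mathcal G$, we have $\|\Delta\|\le C\Lambda/k$ and

$$R_j-R_{\omega'}(\xi_j)=\langle a(\xi_j),\Delta\rangle+O(Q^{-1/3}/k).$$

Taylor's formula therefore gives $|\nu^{1/2}(S-S')-X|\le\mathcal E$, where

$$
\mathcal E=C\Lambda\Big\|\frac1\nu\sum_{j\ge2}\phi'\Big(\frac{R_{\omega'}(\xi_j)}\varepsilon\Big)b(\xi_j)a(\xi_j)\Big\|+C\frac{N'}\nu\Big(Q^{-1/3}+\frac{\Lambda^2}\nu\Big)+C\frac\Lambda\nu.
$$

Here $N'$ counts the indices $j\ge2$ with $|R_{\omega'}(\xi_j)|\le C\varepsilon$. The variable $\mathcal E$ depends only on $\omega'$.

By Lemma 3.3, $N'/\nu$ is bounded in $L^2$. By the same lemma, the normalized sum inside the norm converges in $L^2$ to $\mu(ba)\int\phi'=0$. Since $\mathbb E\Lambda^4\le C$, it follows that $\mathbb E\mathcal E\to0$.

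On $\mathcal G$, we now have

$$f(S)=f(S')+\nu^{-1/2}Xf'(S')+O(\nu^{-1/2}\mathcal E+\nu^{-1}).$$

Insert this in (4.3), condition on $\omega'$, and use (4.2). Since $S-S'\to0$ in probability, we obtain

$$\mathbb E[Sf(S)]=\varsigma^2\,\mathbb E f'(S)+O(\sqrt{Q\varepsilon^3})+o(1).$$

By (4.1), $S$ is bounded in $L^2$. The characteristic function $\psi$ of any weak limit thus satisfies $\psi'(\lambda)=-\varsigma^2\lambda\psi(\lambda)$. Hence the limit is $\mathcal N(0,\varsigma^2)$. □

### 4.2. The Smoothing Error.

Define

$$\sigma_\delta^2=\int_{\mathbb R}\big(G(y)-1_{\{y>0\}}\big)^2dy.$$

THEOREM 4.2. *Let Assumptions 2.1–2.3 hold, and let $0<\varepsilon\to0$. Then*

$$\|z_\varepsilon-z_0\|=O_P\big(\varepsilon^2+\sqrt{\varepsilon/Q}\big).$$

*If $Q\varepsilon\to\infty$ and $Q\varepsilon^3\to0$, then, in distribution in $\mathcal Z$,*

$$
\sqrt{\frac Q\varepsilon}\,(z_\varepsilon-z_0)\ \longrightarrow\ \mathcal N\Big(0,\ \frac{\sigma_\delta^2}{1-\beta}\,H^{-1}BH^{-1}\Big). \tag{4.4}
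$$

*Proof.* For the upper bound, it again suffices to consider $Q\varepsilon$ bounded or tending to infinity. By (2.3), we have $D_\varepsilon\ge D_0$ and

$$
\frac\alpha2\|z_\varepsilon-z_0\|^2\le \min D_\varepsilon-\min D_0\le\frac{C\varepsilon}k\sum_j(1+|R_j|/\varepsilon)^{-2}. \tag{4.5}
$$

If $Q\varepsilon$ is bounded, the right side is $O_P(\varepsilon/Q)$ by (3.7).

Suppose that $Q\varepsilon\to\infty$, and let $\phi=G-1_{(0,\infty)}$. Then $\int\phi=-\mathbb EU=0$. The optimality condition at $x_0$ gives

$$k\nabla J_\varepsilon(x_0)=\sum_j\big(G(R_j/\varepsilon)-\theta_j^0\big)\big(-1,\nabla c(z_0,\xi_j)\big).$$

The scalar factor equals $\phi(R_j/\varepsilon)$, except for the $O_P(1)$ indices with $R_j=0$. By (3.3) and (3.7), replacing $z_0$ with $z^*$ in the vector factor costs $O_P(Q^{-1/3}\nu)$. Therefore

$$\sqrt{k/\varepsilon}\;\nabla J_\varepsilon(x_0)=S(\phi)+O_P\big(\nu^{-1/2}+(Q\varepsilon^3)^{1/6}\big).$$

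Corollary 3.6 and Proposition 3.5(b) give

$$\nabla J_\varepsilon(x_0)=\mathbf H(x_0-x_\varepsilon)+o_P(\|x_0-x_\varepsilon\|).$$

The upper bound now follows from Lemma 4.1 and coercivity. If $Q\varepsilon^3\to0$, then (2.2) yields

$$
\sqrt{k/\varepsilon}\,(z_\varepsilon-z_0)=-H^{-1}\Pi S(\phi)+o_P(1). \tag{4.6}
$$

Since $\Pi a=g-\bar g$, Lemma 4.1 proves (4.4). □

Extrapolation can cancel a deterministic bias. The next result shows that it cannot cancel this fluctuation. Rescaled kernels are allowed, so the result includes Richardson extrapolation in $\varepsilon$.

COROLLARY 4.3. *Let Assumptions 2.1 and 2.2 hold, with $Q\varepsilon\to\infty$ and $Q\varepsilon^3\to0$. Fix centered kernels $\delta_1,\dots,\delta_n$ satisfying Assumption 2.3 and real numbers $w_i$ with $\sum_iw_i=1$. Let $z_{\varepsilon,i}$ be the corresponding controls, and put $K=\operatorname{ess\,sup}\sum_iw_i\delta_i$. Then $\widehat z=\sum_iw_iz_{\varepsilon,i}$ satisfies (4.4), with $\sigma_\delta^2$ replaced by a number*

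$$\widehat\sigma^2\ge\frac1{12K}.$$

*Equality holds for a single uniform kernel. If $B\ne0$, then*

$$\lim_{\eta\downarrow0}\ \limsup_{Q\to\infty}\ \Pr\big[\|\widehat z-z_0\|\le\eta\sqrt{\varepsilon/Q}\,\big]=0.$$

*Proof.* The leading term in (4.6) is linear in $\phi$. Hence the limit law holds with $\widehat\sigma^2=\|F-1_{(0,\infty)}\|^2_{L^2}$, where $F=\sum_iw_iG_i$.

Put $p=F(0)$. Since $F'\le K$, we have $F(-y)\ge p-Ky$ and $1-F(y)\ge1-p-Ky$ for $y>0$. Thus

$$\widehat\sigma^2\ge\frac{(p^+)^3+((1-p)^+)^3}{3K}\ge\frac1{12K}.$$

Both inequalities are equalities for a centered uniform kernel. Finally, a Gaussian law with nonzero covariance has no atom at zero. □

## 5. Dual Approach.

The sampled form of the regularized objective in [10, (5.1)] is

$$
\frac\alpha2\|z\|^2+\max\Big\{\frac1Q\sum_j\Big(\vartheta_jc(z,\xi_j)-\frac\varepsilon2\vartheta_j^2\Big):\ 0\le\vartheta_j\le\frac1{1-\beta},\ \sum_j\vartheta_j=Q\Big\}.
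$$

Dualize the equality constraint and maximize over each $\vartheta_j$. Up to a constant, the result is $D_\varepsilon$ for the uniform kernel on an interval of length $1/(1-\beta)$; compare [11]. This regularization therefore attains the bound in Corollary 4.3.

The fixed-point iteration of [10, Sec. 6.1] is the case $s=1/\alpha$ of

$$
z^{(n+1)}=z^{(n)}-s\,q^{(n)},\qquad q^{(n)}\in\partial D_\varepsilon(z^{(n)}). \tag{5.1}
$$

For $\varepsilon>0$, the subgradient is unique. We analyze (5.1) for every kernel satisfying Assumption 2.3.

### 5.1. Convergence with a Constant Step.

THEOREM 5.1. *Let Assumptions 2.1–2.3 hold, and fix $0<s<2/\|H\|$ and $\|I-sH\|<\gamma<1$. There is $r>0$ with the following property. For every sequence $0\le\varepsilon\to0$, there is $W=O_P(1)$ such that every orbit of (5.1) with $\|z^{(0)}-z^*\|\le r$ satisfies*

$$
\|z^{(n)}-z_\varepsilon\|\le\gamma^n\|z^{(0)}-z_\varepsilon\|+\frac WQ\qquad\text{for all }n. \tag{5.2}
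$$

*If $Q\varepsilon\to\infty$, then (5.2) holds with $W=0$ with probability tending to one.*

*Moreover, there is $s_0>0$, independent of $Q$ and $\varepsilon$, such that for each fixed $s\le s_0$ both conclusions hold for all $z^{(0)}\in\mathcal Z$, with $\gamma=\sqrt{1-s\alpha}$.*

*Proof.* Put $h_n=z^{(n)}-z_\varepsilon$. Apply Corollary 3.6 with $s\kappa=\gamma-\|I-sH\|$, and call the resulting radius $2r$. As long as $\|h_n\|\le2r$,

$$\|h_{n+1}\|\le\gamma\|h_n\|+sW/k.$$

With probability tending to one, this ball is invariant and contains all the stated starting points. Summing the geometric series proves the local claims.

For the global claims, (3.10) and the linear growth of subgradients give a constant $L\ge\alpha$ such that $\|q^{(n)}\|\le L\|h_n\|+W/k$ on all of $\mathcal Z$. Strong convexity gives $\langle q^{(n)},h_n\rangle\ge\alpha\|h_n\|^2$. For $s\le s_0=\alpha/(2L^2)$, it follows that

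$$\|h_{n+1}\|^2\le(1-s\alpha)\|h_n\|^2+2s^2W^2/k^2.$$

Iterating this inequality completes the proof. □

In particular, even without smoothing, $O(\log Q)$ iterations reach accuracy $O_P(1/Q)$.

### 5.2. Cycles Below the Threshold.

We now show that the last term in (5.2) cannot be removed when $Q\varepsilon$ is bounded. The obstruction is a chance cluster of scenarios at the sampled VaR, which makes the objective rise steeply in one direction.

LEMMA 5.2. *Let Assumptions 2.1–2.3 hold, with $B\ne0$, $\varepsilon>0$, and $Q\varepsilon$ bounded. There are $w\in\mathcal Z\setminus\{0\}$ and $C_1>0$ with the following property. For every sufficiently large integer $m$, there is $p_m>0$ such that, for all large $Q$, with probability at least $p_m$,*

$$
D_\varepsilon(z)-\min D_\varepsilon\ge\frac mk\,|\langle w,z-z_0\rangle|-\frac{C_1m}{k^2}\qquad\text{for all }z\in\mathcal Z. \tag{5.3}
$$

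*Proof.* Choose $\xi^+,\xi^-$ in the support of $\mu$ with $w=g(\xi^+)-g(\xi^-)\ne0$. Fix $m$, and let $0<\zeta\le1/(4m)$ be small in terms of $m$. For a list $\omega$, put

$$\Sigma_\omega=\sum_j(1+k|R_\omega(\xi_j)|)^{-2},$$

where the sum omits raised scenarios.

Let $\mathcal P$ be the event that the full sample has $\Sigma_\omega\le5m$ and contains four disjoint groups of $m$ scenarios, as follows. For each sign, there is an *upper* group with $kR_j\in[1/2,5/2]$ and a *lower* group with $-kR_j\in[1/2,5/2]$. Both groups of that sign satisfy $\|\nabla c(z_0,\xi_j)-g(\xi^\pm)\|\le2\zeta$. The event $\mathcal P$ is invariant under permutations of the sample.

*Step 1: the probability of $\mathcal P$.* Let $\omega'$ consist of $\xi_{4m+1},\dots,\xi_Q$ and $m$ raised copies of each of $\xi^+$ and $\xi^-$. Lemma 3.3, applied to dyadic intervals, gives $\mathbb E\Sigma_{\omega'}\le C_2$, with $C_2$ independent of $m$. With probability at least $1/2$, the list $\omega'$ is regular and $\Sigma_{\omega'}\le3C_2$. Condition on such a list.

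Divide $\xi_1,\dots,\xi_{4m}$ into the four groups. Require $\|g(\xi_j)-g(\xi^\pm)\|<\zeta$, according to the sign. Require also that $kR_{\omega'}(\xi_j)$ lie in $[1,2]$ for upper groups and in $[-2,-1]$ for lower groups. By Assumption 2.2, these requirements hold with conditional probability at least $(\eta/Q)^{4m}$, for some $\eta=\eta(\zeta)>0$.

The raised copies lie above $t_{\omega'}$ and so have optimal weight one. Move their weights to the upper groups, give weight zero to the lower groups, and keep all other optimal weights. This gives a maximizer in (3.1) for the full sample at $z_{\omega'}$, where the $i_0$th largest loss is still $t_{\omega'}$. By (3.2), for large $Q$,

$$\|z_0-z_{\omega'}\|\le\frac{4m\zeta}{k\alpha}.$$

If $\zeta$ is small enough, every loss, and hence the threshold, moves by at most $1/(4k)$. Thus $|R_\omega-R_{\omega'}|\le1/(2k)$ and $\Sigma_\omega\le7C_2+4m$. For $m\ge7C_2$, the event $\mathcal P$ occurs, with the first $4m$ scenarios forming the groups.

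On $\mathcal P$, at most $62m$ indices satisfy $k|R_j|\le5/2$. Exchangeability therefore gives

$$\frac12\Big(\frac\eta Q\Big)^{4m}\le\Pr\big[\mathcal P,\ k|R_j|\le5/2\text{ for all }j\le4m\big]\le\Big(\frac{62m}Q\Big)^{4m}\Pr[\mathcal P].$$

Hence $\Pr[\mathcal P]\ge p_m=\frac12(\eta/(62m))^{4m}$.

*Step 2: growth on $\mathcal P$.* In $\theta^0$, exchange the weights of an upper group and the lower group of opposite sign. This lowers $\sum_j\theta_jc_j(z_0)$ by at most $5m/k$. It changes $\sum_j\theta_j\nabla c_j(z_0)$ by $\pm mw$, up to an error of norm at most $4m\zeta\le1$. Both signs are available. Using these weights in (3.1), convexity gives

$$
\begin{aligned}
k\big(D_0(z_0+h)-D_0(z_0)\big)&\ge m|\langle w,h\rangle|-\|h\|+\frac{k\alpha}2\|h\|^2-\frac{5m}k\\
&\ge m|\langle w,h\rangle|-\frac{5m+(2\alpha)^{-1}}k.
\end{aligned}
$$

Since $k\varepsilon$ is bounded, (4.5) gives $\min D_\varepsilon\le D_0(z_0)+C\Sigma_\omega/k^2$. Together with $D_\varepsilon\ge D_0$ and $\Sigma_\omega\le5m$, this proves (5.3). □

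THEOREM 5.3. *Let Assumptions 2.1–2.3 hold, with $B\ne0$, $\varepsilon>0$, and $Q\varepsilon$ bounded. Fix $0<s<2/\|H\|$. There are $p>0$ and $C_3>0$ such that, for all large $Q$, with probability at least $p$, iteration (5.1) has a cycle $z'\mapsto z''\mapsto z'$ satisfying*

$$
\|z'-z''\|\ge\frac1{C_3Q},\qquad \|z'-z_\varepsilon\|+\|z''-z_\varepsilon\|\le\frac{C_3}Q.
$$

*If in addition $s=1/\alpha$, then, on the same event, the iteration fails to converge from every starting point in a neighborhood of $z'$.*

*Proof.* Define

$$\Psi(d)=\min_y\{D_\varepsilon(y+d)+D_\varepsilon(y-d)\}-2\min D_\varepsilon,\qquad E(d)=\Psi(d)-\frac2s\|d\|^2.$$

Inequality (5.3) implies $\Psi(d)\ge2m|\langle w,d\rangle|/k-2C_1m/k^2$. Fix $m$ so large that

$$E\Big(\frac{smw}{2k}\Big)\ge\frac{sm^2\|w\|^2/2-2C_1m}{k^2}\ge\frac1{k^2}.$$

Next choose $\kappa>0$ with $\|H\|+2\kappa\le2/s$. Take $y=z_\varepsilon$ and integrate (3.10) along two segments. For $\|d\|\le r$, this gives

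$$
E(d)\le-\kappa\|d\|^2+2W\|d\|/k. \tag{5.4}
$$

Choose a constant $W_0>0$ with $\Pr[W>W_0]\le p_m/2$ for large $Q$. We work on the event, of probability at least $p_m/2$, on which (5.3) holds and $W\le W_0$.

The function $D_\varepsilon-\frac\alpha2\|\cdot\|^2$ is weakly sequentially continuous. Hence $\Psi-\alpha\|\cdot\|^2$ is an infimum of weakly sequentially continuous functions. Since $\alpha\le\|H\|<2/s$, the function $E$ is weakly sequentially upper semicontinuous. It attains its maximum on the closed ball of radius $r$ at some point $d$. From $E(d)\ge k^{-2}$ and (5.4),

$$\frac1{2W_0k}\le\|d\|\le\frac{2W_0}{\kappa k}.$$

In particular, $d$ is an interior point when $Q$ is large.

Let $y$ attain the minimum defining $\Psi(d)$. Then

$$q=\nabla D_\varepsilon(y+d)=-\nabla D_\varepsilon(y-d).$$

Adding the two convexity inequalities shows that $2q\in\partial\Psi(d)$. Local maximality of $E$ now gives $\langle2q-4d/s,h\rangle\le2\|h\|^2/s$ for all small $h$. Thus $q=2d/s$, and (5.1) interchanges $z'=y+d$ and $z''=y-d$. Since $\Psi(d)=O(k^{-2})$, strong convexity places both points within $O(1/k)$ of $z_\varepsilon$.

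Finally, let $s=1/\alpha$. In the variables $h_n=z^{(n)}-z_\varepsilon$, the iteration reads $h_{n+1}=-\nabla\Phi(h_n)$, where

$$\Phi(h)=\alpha^{-1}\big(D_\varepsilon(z_\varepsilon+h)-\min D_\varepsilon\big)-\tfrac12\|h\|^2$$

is convex. Set $V_n=\Phi(h_n)+\Phi(h_{n+1})+\langle h_n,h_{n+1}\rangle$. Then

$$V_{n+1}-V_n=\Phi(h_{n+2})-\Phi(h_n)-\langle\nabla\Phi(h_n),h_{n+2}-h_n\rangle\ge0.$$

On the cycle, $V_0=E(d)/\alpha>0$. By continuity, $V_0>0$ for all nearby starting points. A convergent orbit would have $h_n\to0$ and hence $V_n\to0$, which is impossible. □

COROLLARY 5.4. *Let Assumptions 2.1–2.3 hold, with $B\ne0$, $0<s<2/\|H\|$, and $0<\varepsilon\to0$. For each sufficiently small $r>0$,*

$$\Pr\big[\text{(5.1) converges whenever }\|z^{(0)}-z^*\|\le r\big]\to1\quad\Longleftrightarrow\quad Q\varepsilon\to\infty.$$

*Proof.* Sufficiency is Theorem 5.1. If $Q\varepsilon\not\to\infty$, apply Theorem 5.3 along a subsequence on which $Q\varepsilon$ is bounded, and use that $z_\varepsilon\to z^*$ in probability. □

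## 6. Elliptic Control Problems.

### 6.1. Verification of the Assumptions.

Consider a uniformly elliptic linear state equation on a bounded domain, with Dirichlet conditions and distributed control. Suppose that its coefficient in $L^\infty$ and its source in $H^{-1}$ depend continuously on $\xi$. The control-to-state operator into $L^2$ is then compact and norm continuous in $\xi$, so the tracking loss satisfies Assumption 2.1.

For finite-dimensional noise, Assumption 2.2 follows from a transversality condition.

PROPOSITION 6.1. *Let Assumption 2.1 hold. Let $\Xi\subset\mathbb R^M$ be a convex body on which $P$ has a positive Lipschitz density $\rho$, and let $c$ be jointly $C^2$ near $\{z^*\}\times\Xi$. Suppose that one of the following holds for $\Gamma=\{Y=0\}$.*

1. *The set $\Gamma$ lies in the interior of $\Xi$, and $\nabla_\xi Y\ne0$ on $\Gamma$.*
2. *The set $\Xi$ is a box, and at each point of $\Gamma$ the function $Y$ has a nonzero derivative along the smallest face containing that point.*

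*Then Assumption 2.2 holds.*

*Proof.* Near each point of $\Gamma$ there is a constant vector field that is tangent to $\partial\Xi$ and along which $Y$ has positive derivative. A partition of unity gives a smooth tangent field $V$ with $V\cdot\nabla_\xi Y>0$ near $\Gamma$. Let $\chi$ be a smooth cutoff supported in this neighborhood and equal to one near $\Gamma$. For $z$ near $z^*$, put

$$V_z=\frac{\chi V}{V\cdot\nabla_\xi c(z,\cdot)}.$$

Let $f$ be smooth and supported near $t^*$, and put $F(t)=\int_{-\infty}^tf$. Then $f(c)=V_z\cdot\nabla_\xi F(c)$. Integration by parts produces no boundary term. For Lipschitz $b$, it yields part 1 of Assumption 2.2 with

$$(1-\beta)\mu_{z,t}(b)=-\int_{\{c(z,\cdot)>t\}}\operatorname{div}(b\rho V_z)\,d\xi.$$

The same calculation with $b\rho$ replaced by $1$ bounds the volume of $\{c(z,\cdot)\in I\}$ by $C|I|$. Hence $\mu_{z,t}(b)$ is Lipschitz in $t$, with constant $C\|b\|_{W^{1,\infty}}$. It is also continuous at $(z^*,t^*)$, by dominated convergence.

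These functionals are positive and uniformly bounded on constants. They therefore extend to measures, which converge weakly as $(z,t)\to(z^*,t^*)$. Taking $b=\langle a,w\rangle$ with $\|w\|=1$ gives part 3.

Finally, $Y$ takes both signs, so $\Gamma$ contains an interior point of $\Xi$, at which $\nabla_\xi Y\ne0$. Thus $P(|Y|\le y)\ge y/C$ for small $y$, and $\mu\ne0$. □

### 6.2. An Explicit Example.

Let $e_i(x)=\sqrt2\sin(i\pi x)$ and $\lambda_i=(i\pi)^{-2}$. Let $\xi$ be uniform on the unit ball of $\mathbb R^M$, with components $\xi^{(i)}$. Consider $c(z,\xi)=\frac12\|u\|^2_{L^2(0,1)}$, where

$$-u''=z+\sum_{i=1}^M\lambda_i^{-1}\xi^{(i)}e_i\quad\text{in }(0,1),\qquad u(0)=u(1)=0.$$

By symmetry, $z^*=0$. Hence $c(z^*,\xi)=|\xi|^2/2$ and $g=\sum_i\lambda_i\xi^{(i)}e_i$. The set $\Gamma$ is the sphere of radius $\beta^{1/M}$, so Proposition 6.1 applies. The measure $\mu$ is uniform on this sphere, with mass $M\beta^{1-2/M}/(1-\beta)$. Consequently,

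$$B=\frac\beta{1-\beta}\sum_{i=1}^M\lambda_i^2\,e_i\otimes e_i,\qquad He_i=\Big(\alpha+\frac{\lambda_i^2}{1-\beta}\Big)e_i\quad(i\le M),$$

and $He_i=(\alpha+\lambda_i^2)e_i$ for $i>M$.

For $Q^{-1}\ll\varepsilon\ll Q^{-1/3}$, Theorem 4.2 gives

$$\sqrt{\frac Q\varepsilon}\,(z_\varepsilon-z_0)\ \longrightarrow\ \sigma_\delta\sqrt\beta\,\sum_{i=1}^M\frac{\lambda_iN_i}{(1-\beta)\alpha+\lambda_i^2}\,e_i$$

in distribution, with independent standard normal variables $N_i$.

The step $s=1/\alpha$ satisfies $s\|H\|<2$ exactly when $\alpha>\pi^{-4}/(1-\beta)$. The factor $\|I-H/\alpha\|=\pi^{-4}/((1-\beta)\alpha)$ can be made arbitrarily small by increasing $\alpha$. Nevertheless, for every such fixed $\alpha$, the iteration of [10] converges from a whole fixed neighborhood with probability tending to one only if $Q\varepsilon\to\infty$.

## 7. Conclusions.

For smooth convex losses with a regular VaR and $B\ne0$, both approximations of [10] have sharp limits under Monte Carlo sampling. In the range $Q^{-1}\ll\varepsilon\ll Q^{-1/3}$, the smoothing error has exact order $\sqrt{\varepsilon/Q}$ for every admissible kernel and every fixed linear extrapolation. A stable constant step gives a linear rate independent of $\varepsilon$ down to accuracy $1/Q$. Exact convergence from a fixed neighborhood holds with probability tending to one precisely when $Q\varepsilon\to\infty$.

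The results are asymptotic and do not cover nonconvex losses or sparse-grid discretizations. Theorem 5.3 also does not assert failure from a prescribed starting point, and its probability $p$ may be small. It is therefore compatible with the successful runs in [10], while ruling out a convergence guarantee on a fixed neighborhood that is uniform in $\varepsilon$.
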